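# How slow can fast fictitious play be? The exact exponent for modR2

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kummer's algorithm modR2 is a long-step variant of fictitious play for skew-symmetric $(n,n)$ matrix games. Its error after $s$ steps was known to be $O(s^{-1/(n-2)})$. We prove the bound $O(s^{-1/d})$ with $d=\lfloor (n-1)/2\rfloor$ and a constant depending on the matrix and the initial vector. For every $n\ge3$, this order is attained, without any ties, by an integer matrix and a suitable real initial vector. For ordinary fictitious play in which both players make the same choices, our upper estimate reads $O(s^{-1/\lceil n/2\rceil})$. Finally, Kummer's conjectured bound on the number of steps fails for modR2 in every dimension $n\ge6$, with initial vector zero and a prescribed first strategy.

**Key words.**
matrix games, fictitious play, aggregated steps, order of convergence, sharp estimates.

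## 1 Introduction

Fictitious play goes back to Brown [4], and J. Robinson [8] showed that it solves every matrix game. For skew-symmetric matrices, Kummer [6] derived two algorithms from this *R-method*. The first one, modR1, performs consecutive steps with the same strategy at once. The second one, modR2, keeps a strategy until another one leads by exactly 1. In both cases a step costs $O(n)$ operations.

The error of modR2 after $s$ steps is essentially $s/t(s)$, where $t(s)$ is the sum of the stepsizes. The convergence theorem [6, Theorem 3] provides $c=c(A)>0$ such that, for all initial vectors,

$$t(s)\ge c\,s^{p}\qquad\text{with } p=1+\frac1{n-2}. \tag{1.1}$$

On the basis of extensive tests, Kummer conjectured much more: starting at zero, an error $\le\delta$ should be reached after

$$s\le n\,a/\delta \tag{1.2}$$

steps, where $a$ is the largest entry of $A$. This corresponds to $p=2$.

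We determine the best exponent in (1.1) for every $n\ge3$. It is

$$p(n)=1+\frac{1}{\lfloor (n-1)/2\rfloor}. \tag{1.3}$$

This improves (1.1) for all $n\ge4$. For matrices of small rank, the denominator can be replaced by half the rank.

The other known estimates concern the R-method. Shapiro [9] bounded its error by $O(s^{-1/(m+n-2)})$ for $(m,n)$ matrices. For skew-symmetric integer matrices, [6, Remark 3] leads to $O(s^{-1/(n-1)})$. We obtain $O(s^{-1/\lceil n/2\rceil})$, also for real entries. The order $s^{-1/2}$ is known for positive diagonal matrices with a fixed tie-breaking order [1] and for generalized rock-paper-scissors games [7].

In the opposite direction, Daskalakis and Pan [5] obtained the order $s^{-1/n}$ for the identity matrix by breaking ties adversarially. With no ties after the first step, Wang [12] reached $s^{-1/3}$ with 10 strategies. Abernethy, Lazarsfeld and Wibisono [2] reached $s^{-1/k}$ with $(k+1)^2-5$ strategies, and they note that four of these can be saved for $k\ge3$. These examples do not cover modR2, whose iterates differ from those of the R-method. Our examples for modR2 have an error of order $t(s)^{-1/k}$ with $2k-1$ strategies, and our upper estimate shows that this number is minimal.

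Section 2 gives a common description of the three algorithms. The upper estimate (Theorem 1) is proved in section 3, and its sharpness for modR2 (Theorem 2) in section 4. Section 5 treats the initial vector zero and disproves (1.2) for modR2 and $n\ge6$ (Theorem 3).

*Notations:* We write $\max z$ for the largest component of $z$, $e^i$ for a unit vector, $\mathbf 1$ for a vector of ones and $A_{.i}$ for a column of $A$. For an index set $J$, $A_J$ is the principal submatrix and $z|_J$ the restriction of $z$. The error of a mixed strategy $x$ is $\alpha(x)=\max Ax$.

## 2 The algorithms

Our standing assumption is that of [6]:

**(A1)** $A=-A^T$ is a real $(n,n)$ matrix with a positive entry in every column.

If a column has no positive entry, a pure strategy solves the game. Under (A1) we have $n\ge3$.

Fix $\zeta\in\mathbb R^n$ with $\max\zeta=0$, and let $z(0)=\zeta$, $y(0)=0$. Write

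$$M(s)=\max z(s),\qquad w(s)=M(s)\mathbf 1-z(s)\ge0 .$$

Step $s$ selects an *active* index $i=i(s)$ with $w_i(s)=0$ and puts

$$y(s+1)=y(s)+h(s)e^i,\qquad z(s+1)=z(s)+h(s)A_{.i}. \tag{2.1}$$

The algorithms differ only in the stepsize. With minima over all $k$ such that $a_{k,i}>0$, it is

$$\text{R-method: } h=1,\qquad \text{modR1: } h=1+\Big\lfloor\min_k\frac{w_k(s)}{a_{k,i}}\Big\rfloor,\qquad \text{modR2: } h=\min_k\frac{1+w_k(s)}{a_{k,i}}.$$

Let $t(s)=\|y(s)\|_1$ and $x(s)=y(s)/t(s)$. From $z(s)=\zeta+Ay(s)$ we get

$$\frac{M(s)}{t(s)}\le\alpha(x(s))\le\frac{M(s)+\|\zeta\|_\infty}{t(s)}. \tag{2.2}$$

Since $a_{i,i}=0$, all three algorithms satisfy

$$0\le M(s+1)-M(s)\le\eta:=\max\{1,a\}. \tag{2.3}$$

For modR2 we have $M(s)=s$. Moreover, multiplying $A$ by $\lambda>0$ leaves its vectors $z(s)$ unchanged and divides its stepsizes by $\lambda$.

**Formal sequences.**
To construct examples, we prescribe the active indices first. Let $i(0),i(1),\dots$ be a finite or infinite sequence with $a_{i(s+1),i(s)}>0$, and let $w(0)$ be any vector with $w_{i(0)}(0)=0$. The *formal sequence* is defined by

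$$h(s)=\frac{1+w_{i(s+1)}(s)}{a_{i(s+1),i(s)}},\qquad w_k(s+1)=w_k(s)+1+h(s)\,a_{i(s),k}\quad\text{for all }k. \tag{2.4}$$

No signs are required here. In every formal sequence,

$$w_{i(s)}(s)=0,\qquad w_{i(s)}(s+1)=1. \tag{2.5}$$

**Lemma 1** *Suppose that $w(0)\ge0$ and that $w_k(s)>0$ for all $s\ge1$ and $k\ne i(s)$. Then modR2, started with $\zeta=-w(0)$ and $i(0)$, generates the formal sequence, and its active index is unique for $s\ge1$.* ◇

*Proof.* The vectors $z(s)=s\mathbf 1-w(s)$ satisfy (2.1). If $a_{k,i(s)}>0$, the inequality $w_k(s+1)>0$ means $h(s)<(1+w_k(s))/a_{k,i(s)}$. So $h(s)$ is the stepsize of modR2. □

## 3 Estimates of convergence

Call a nonempty index set $J$ *stationary* if $A_Jx=0$ for some probability vector $x\in\mathbb R^J$. Every singleton is stationary. The rank of a skew-symmetric matrix is even, so we may define the integers

$$r(J)=\max\{\tfrac12\operatorname{rank}A_{J'}\mid J'\subset J\text{ stationary}\},\qquad d(A)=\max\{1,\ r(\{1,\dots,n\})\}.$$

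The matrix of a stationary set is singular. Hence

$$d(A)\le\min\{\lfloor (n-1)/2\rfloor,\ \tfrac12\operatorname{rank}A\}. \tag{3.1}$$

**Theorem 1** *Let $A$ satisfy (A1) and let $d=d(A)$. There is some $C=C(A)$ such that each of the three algorithms fulfills*

$$M(s)\le C\,t(s)^{d/(d+1)} \tag{3.2}$$

*for all $s\ge1$, all initial vectors and all choices of the active indices. In particular:*

*(i) For modR2, $t(s)\ge c\,s^{1+1/d}$ with $c=c(A)>0$, and $\alpha(x(s))=O(s^{-1/d})$.*

*(ii) The same is true for modR1 if $A$ is rational and $\zeta=0$.*

*(iii) For the R-method, $\alpha(x(s))=O(s^{-1/(d+1)})$.*

*The constants in the error estimates depend on $A$ and $\zeta$.* ◇

As in [8], [9] and [6], we cut the iteration into parts which take place in subgames. There, each cut removes one strategy and weakens the exponent. Here, cutting a non-stationary set costs only a constant factor, and cutting a stationary set lowers the relevant rank by two. The second fact uses the conservation of $x^Tz$ for kernel vectors $x$, which is familiar from rock-paper-scissors games, cf. [7].

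*Proof.* A *$J$-piece of span $\le T$* is a set of consecutive steps $s_0,\dots,s_1$ with active indices in $J$ and $t(s_1)-t(s_0)\le T$. Its *gain* is $M(s_1+1)-M(s_0)$. Gains add up when a piece is subdivided.

In a step of size $h$, both $M$ and the components of $z$ change by at most $ah$. Therefore a piece of span $\le T$ has two properties:

(a) Its gain is at most $aT+\eta$.

(b) If $k$ is active somewhere in the piece, then $w_k(s)\le2aT$ at all its steps.

We show by induction on $|J|$ that, for every integer $d\ge\max\{1,r(J)\}$,

$$\text{each $J$-piece of span }\le T\text{ has gain}\le C(1+T)^{d/(d+1)}. \tag{3.3}$$

The letter $C$ stands for various constants depending only on $A$. If $A_J=0$, then $z|_J$ is constant and the gain is at most $\eta$. This covers $|J|=1$. Now let $A_J\ne0$.

*Case 1: $J$ is not stationary.* Put $\operatorname{osc}z=\max z-\min z$. If a probability vector $x$ satisfied $A_Jx=\lambda\mathbf 1$, then $\lambda=x^TA_Jx=0$, which is excluded. By compactness, there is some $\kappa>0$ with

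$$\operatorname{osc}(A_Jx)\ge\kappa\|x\|_1\qquad\text{for all }x\ge0.$$

For the steps of our piece, let $\Omega(s)=\operatorname{osc}(z(s)|_J)=\max_{k\in J}w_k(s)$. Then $\Omega(s)+\Omega(s')\ge\kappa|t(s)-t(s')|$. If $s^*$ minimizes $\Omega$ on the piece, it follows that

$$\Omega(s)\ge\tfrac12\kappa\,|t(s)-t(s^*)|. \tag{3.4}$$

Let $\theta=\kappa/(8a)$ and $\ell\ge1$. The steps on one side of $s^*$ with $\ell\le|t(s)-t(s^*)|<(1+\theta)\ell$ form a piece of span $\le\theta\ell$. If all indices of $J$ were active there, (b) would give $\Omega\le\kappa\ell/4$, contrary to (3.4). So the induction hypothesis bounds the gain of this piece by $C\ell^{d/(d+1)}$.

We sum this geometric series over $\ell=(1+\theta)^j\le T$, $j\ge0$, on both sides of $s^*$. The remaining steps satisfy $|t(s)-t(s^*)|<1$ and gain at most $2a+\eta$. This gives (3.3).

*Case 2: $J$ is stationary.* Let $\operatorname{rank}A_J=2r$, so that $1\le r\le d$.

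Consider any stationary set $J'\subset J$ with $\operatorname{rank}A_{J'}=2r$, and a probability vector $x$ with $A_{J'}x=0$. The submatrix with rows $J$ and columns $J'$ has rank at most $2r$ and contains the rows of $A_{J'}$. Hence both matrices have the same kernel. After extending $x$ by zeros, we thus have $A_Jx=0$. Consequently $x^Tz(s)$ is constant along our piece, and

$$\max_{k\in J'}w_k(s)\ge x^Tw(s)\ge M(s)-M(s_0). \tag{3.5}$$

Put $\ell=(1+T)^{r/(r+1)}$. The initial steps with $M(s)-M(s_0)\le2a\ell$ gain at most $2a\ell+\eta$. Divide the other steps into at most $1+T/\ell$ pieces of span $\le\ell$. Let $J''$ be the set of active indices of one of these short pieces. By (b) and (3.5), $J''$ contains no set $J'$ of the above kind. Therefore $J''\ne J$ and $r(J'')\le r-1$.

We claim that the short piece gains at most $C\ell^{(r-1)/r}$. For $r\ge2$ this is the induction hypothesis.

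For $r=1$ we may assume $A_{J''}\ne0$. Then $A_{J''}$ has rank 2, so $J''$ is not stationary. Write $a_{k,i}=\det(\nu_i,\nu_k)$ with vectors $\nu_i\in\mathbb R^2$, $i\in J''$. Their convex hull does not contain 0, so they lie in an open half-plane. Measuring their angles $\phi_i$ within this half-plane, we see that $a_{k,i}$ has the sign of $\phi_k-\phi_i$. Now

$$h(s)\,a_{i(s+1),i(s)}\ge M(s+1)-M(s)\ge0 .$$

Hence the angle of the active index never decreases, and it increases whenever $M$ does. The gain is therefore at most $n\eta$, which proves the claim.

Altogether, the gain in Case 2 is at most

$$2a\ell+\eta+(1+T/\ell)\,C\ell^{(r-1)/r}\le C'(1+T)^{r/(r+1)} .$$

This completes the induction.

Since $t(1)\ge\min\{1,1/a\}$, (3.3) implies (3.2). Statements (i) and (iii) follow from (2.2) with $M(s)=s$ and $t(s)=s$, respectively. For (ii), let $D$ be a common denominator of the entries. Each step of modR1 raises $M$ by a positive multiple of $1/D$, so $s/D\le M(s)\le\eta s$. □

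**Remark 1** For $n=4$, modR2 has an error $O(1/s)$ and the R-method an error $O(s^{-1/2})$, whatever the tie-breaking rule.

The game [6, (2.2)] assigned to a linear program with $m$ constraints has a zero principal block which omits only $m+1$ indices. Its rank is at most $2m+2$. If it satisfies (A1), then $d\le m+1$, however many variables the program has. ◇

## 4 Sharpness for modR2

**Theorem 2** *Let $n\ge3$ and $d=\lfloor(n-1)/2\rfloor$. There are an integer $(n,n)$ matrix satisfying (A1), a real vector $\zeta$ with $\max\zeta=0$, and constants $c,C>0$ such that modR2 has a unique active index at every step and*

$$c\,s^{1+1/d}\le t(s)\le C\,s^{1+1/d},\qquad c\,s^{-1/d}\le\alpha(x(s))\le C\,s^{-1/d}\qquad\text{for all }s\ge1.\quad ◇$$

The general plan is that of [5], [12] and [2]: a smaller game is played for a long time, its differences $w_k$ are reset, and it is played again. Long spirals near sets of ties also occur in continuous-time fictitious play [10].

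In [2], the number of new strategies per level grows with the level. We can afford only two. Our reset therefore contracts only the outermost level of the smaller game, and we do without explicit formulas for the iterates. We prescribe all active indices and obtain $\zeta$ from a fixed point theorem, in the spirit of the anti-integrable limit [3].

### 4.1 The matrix

Let $I_0=\{q_0\}$ and $I_m=I_{m-1}\cup\{p_m,q_m\}$ for $m=1,\dots,d$. Vectors on $I_m$ are written in the order $(I_{m-1},p_m,q_m)$. Define vectors $b^m,g^m$ on $I_{m-1}$ by $b^1=g^1=1$ and

$$b^{m+1}=(\tfrac73g^m-\tfrac23b^m,\ 1,\ 2),\qquad g^{m+1}=(2g^m-\tfrac13b^m,\ 2,\ 1). \tag{4.1}$$

The map $\lambda\mapsto(7-2\lambda)/(6-\lambda)$ sends $[\frac12,2]$ onto $[\frac34,\frac{12}{11}]$. By induction, all these vectors are positive and

$$\tfrac34\le b^{m+1}_k/g^{m+1}_k\le\tfrac{12}{11}\qquad\text{for }k\in I_{m-1}. \tag{4.2}$$

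Let $A$ be the skew-symmetric matrix on $I_d$ whose rows $p_m$ and $q_m$, restricted to $I_m$, are

$$P^m=(b^m,\ 0,\ -3),\qquad Q^m=(-g^m,\ 3,\ 0).$$

It is rational, has order $2d+1$ and satisfies (A1). For $d=2$, in the order $q_0,p_1,q_1,p_2,q_2$,

$$A=\begin{pmatrix}0&-1&1&-5/3&5/3\\ 1&0&-3&-1&2\\ -1&3&0&-2&1\\ 5/3&1&2&0&-3\\ -5/3&-2&-1&3&0\end{pmatrix}.$$

Formula (4.1) can be written as

$$b^{m+1}=8e^{p_m}-\tfrac23P^m-\tfrac73Q^m,\qquad g^{m+1}=b^{m+1}+\tfrac13(P^m+Q^m). \tag{4.3}$$

Next define positive vectors $\xi^m$ on $I_m$ by

$$\xi^1=(9,3,3),\qquad \xi^{m+1}=(\tfrac14\xi^m+e^{p_m}+e^{q_m},\ 3,\ 3).$$

They satisfy

$$A_{I_m}\xi^m=0,\qquad \xi^m\cdot b^{m+1}=\xi^m\cdot g^{m+1}=24. \tag{4.4}$$

Indeed, the first equation is clear for $m=1$, and it implies the second one by (4.3). Then the components of $A_{I_{m+1}}\xi^{m+1}$ on $I_m$ are $-P^m-Q^m-3b^{m+1}+3g^{m+1}=0$. The last two components are $\pm(6+1+2-9)=0$.

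Let $X_m=\|\xi^m\|_1$, so that $X_m\ge8$. For a formal sequence, put

$$E_m(s)=\xi^m\cdot w(s)|_{I_m}.$$

By (2.4) and (4.4),

$$E_m(s+1)=E_m(s)+X_m\qquad\text{whenever }i(s)\in I_m. \tag{4.5}$$

### 4.2 The sequence of active indices

We use two parameters. First $K$ is chosen sufficiently large depending on $d$. Then an integer $N_0\ge K$ is chosen sufficiently large depending on $d$ and $K$. **In this section, the constants in $O(\cdot)$ depend only on $d$.** In particular, $O(KN^{m-1})$ may be replaced by $O(N^m)$ if $N\ge N_0$.

Define the *loops*

$$L_1=p_1q_1,\qquad L_m=p_m\,q_m\,p_{m-1}\,q_{m-1}\,p_m\,q_m\quad(m\ge2),$$

and the words

$$W_0(N)=q_0,\qquad W_m(N)=q_m\,\big(W_{m-1}(N)\,L_m\big)^N,$$

where the exponent denotes repetition. The prescribed index sequence is

$$i(0)\,i(1)\,i(2)\cdots\ =\ q_d\ W_{d-1}(N_1)\,L_d\ W_{d-1}(N_2)\,L_d\ \cdots. \tag{4.6}$$

The numbers $N_j$ are defined successively. If the $j$th word $W_{d-1}$ begins at step $s_j$, then $N_j$ is the integer with

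$$KN_j^d\le KN_0^d+X_ds_j<K(N_j+1)^d. \tag{4.7}$$

The length of $W_m(N)$ is $O(N^m)$, and it is at least $3N^m$ for $m\ge1$. Hence $s_{j+1}-s_j=O(N_j^{d-1})$. For large $K$, this gives $N_1=N_0$ and $N_j\le N_{j+1}\le N_j+1$.

The only transitions in (4.6) are $p_m\to q_m$, $q_m\to q_{m-1}$, $q_m\to p_{m-1}$ and $q_{m-1}\to p_m$. All of them satisfy $a_{i(s+1),i(s)}>0$. So formal sequences are defined.

**Runs.**
The occurrences of $W_m(N)$ in this recursive description are called *runs of level $m$*. The whole sequence is the only run of level $d$, the *root*. The runs of level $m-1$ inside a run of level $m$ are its *children*.

A run $\rho$ begins at step $s_\rho$. If it is not the root, it has a parameter $N$ and a length $|\rho|$, and we put $s'_\rho=s_\rho+|\rho|$. The next run of the same level is denoted by $\rho^+$; its parameter is $N$ or $N+1$. The first run of level $m$ begins at step $d-m$.

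A run of level $m<d$ begins and ends with $q_m$. It is preceded by $q_{m+1}$ and followed by the loop $L_{m+1}$. For $1\le m<d$, we record the three numbers

$$E(\rho)=E_m(s_\rho),\qquad u(\rho)=w_{p_m}(s_\rho),\qquad v(\rho)=w_{p_m}(s'_\rho).$$

We also put $E(\text{root})=E_d(0)$.

### 4.3 Equations for the runs

A quantity is called *fixed* if it is determined by the matrix and the sequence (4.6), independently of $w(0)$. Let

$$f^m=(-\tfrac{19}9g^m,\ 1,\ 0),\qquad \gamma_1=\tfrac83,\qquad\gamma_m=4\quad(m\ge2).$$

**Lemma 2** *Let $\rho$ be a run of level $m$, $1\le m<d$, with parameter $N$ and parent $\pi$. There are a fixed vector $\varepsilon_0=O(1)$ and fixed numbers $\varepsilon_1,\varepsilon_2=O(1)$, $\varepsilon_3=O(N^m)$, all depending on $\rho$, such that every formal sequence satisfies*

$$w(s_{\rho^+})|_{I_m}=w(s'_\rho)|_{I_m}+v(\rho)f^m+\varepsilon_0, \tag{4.8}$$

$$u(\rho^+)=2v(\rho)+\varepsilon_1,\qquad E(\rho^+)=E(\rho)+X_m|\rho|-16v(\rho)+\varepsilon_2, \tag{4.9}$$

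$$E(\rho)=\frac{F(\rho)-G(\rho)}{\gamma_mN}-\tfrac12X_m|\rho|. \tag{4.10}$$

*Here,*

$$F(\rho)=E(\pi)+X_{m+1}(s_\rho-s_\pi),\qquad G(\rho)=\tfrac14E(\rho)-\sum_\sigma E(\sigma)+2v(\rho)-u(\rho)+\varepsilon_3 .$$

*The sum extends over the children of $\rho$ and is omitted for $m=1$.* ◇

*Proof.* Write $u,v$ for $u(\rho),v(\rho)$ and $b,g,P,Q$ for $b^{m+1},g^{m+1},P^m,Q^m$.

*The loop after $\rho$.* Let $H$ be its first stepsize. By (2.4) and (2.5), the values at the beginning of its six steps are as follows.

| active index | $w_{p_m}$ | $w_{q_m}$ | $w_{p_{m+1}}$ | $w_{q_{m+1}}$ | stepsize |
|---|---|---|---|---|---|
| $p_{m+1}$ | $v$ | $1$ | $0$ | $3H-1$ | $H$ |
| $q_{m+1}$ | $H+v+1$ | $2H+2$ | $1$ | $0$ | $\frac H2+\frac v2+1$ |
| $p_m$ | $0$ | $\frac{3H}2-\frac v2+2$ | $\frac{3H}2+\frac{3v}2+5$ | $1$ | $\frac H2-\frac v6+1$ |
| $q_m$ | $1$ | $0$ | $H+\frac{5v}3+5$ | $H-\frac v3+4$ | $\frac H2+\frac{5v}6+3$ |
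| $p_{m+1}$ | $\frac{3H}2+\frac{5v}2+11$ | $1$ | $0$ | $\frac{3H}2+\frac v2+8$ | $\frac H2+\frac v6+3$ |
| $q_{m+1}$ | $2H+\frac{8v}3+15$ | $H+\frac v3+8$ | $1$ | $0$ | |

On $I_m$, the first five steps add their stepsizes times $b,-g,P,Q,b$, respectively, and each adds $\mathbf 1$. The total change after $1,\dots,5$ steps is thus affine in $H$ and $v$. By (4.3), the coefficients of $H$ are

$$b,\qquad b-\tfrac12g,\qquad b-\tfrac12g+\tfrac12P,\qquad g-\tfrac12b,\qquad g. \tag{4.11}$$

From (4.1) one checks that

$$f^m=\tfrac16(b-P)-\tfrac56(g-Q). \tag{4.12}$$

So the total change on $I_m$ after five steps is $(H+\frac v3)g+vf^m$ plus a fixed vector of size $O(1)$.

*Proof of (4.8) and (4.9).* We use downward induction on $m$. If $\rho$ and $\rho^+$ have the same parent, only the last step $q_{m+1}$ of the loop remains before $\rho^+$ begins. This is always so for $m=d-1$.

Otherwise, three things remain: this last step, the passage from $s'_\pi$ to $s_{\pi^+}$, and the first step $q_{m+1}$ of $\pi^+$. The passage is described by (4.8) for $\pi$, and $f^{m+1}|_{I_m}$ is a multiple of $g$. A step $q_{m+1}$ changes $w|_{I_m}$ by $\mathbf 1$ plus a multiple of $g$.

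In both cases we obtain

$$w(s_{\rho^+})|_{I_m}=w(s'_\rho)|_{I_m}+vf^m+\lambda g+\varepsilon$$

with some real $\lambda$ and a fixed vector $\varepsilon=O(1)$. Component $q_m$ of this equation reads $0=1+\lambda+\varepsilon_{q_m}$. So $\lambda$ is also fixed and $O(1)$, which proves (4.8).

Component $p_m$ of (4.8) is the first equation of (4.9). The second one follows from (4.5), because (4.4) and (4.12) give $\xi^m\cdot f^m=4-20=-16$.

*Proof of (4.10).* For $k\in I_m$, let $Y_k$ be the sum of the stepsizes in $\rho$ with active index $k$. Put $\Lambda=w_{p_{m+1}}(s_\rho)$. During $\rho$, the components $p_m,q_m,p_{m+1}$ of $w$ pass from $u,0,\Lambda$ to $v,1,0$. Hence

$$P\cdot Y=|\rho|+u-v,\qquad Q\cdot Y=|\rho|-1,\qquad b\cdot Y=|\rho|+\Lambda .$$

With (4.3), this yields $3\Lambda=24Y_{p_m}+2(v-u)-12|\rho|+7$. On the other hand,

$$F(\rho)=E_{m+1}(s_\rho)=\tfrac14E(\rho)+u+3\Lambda+3 .$$

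Therefore

$$F(\rho)=24Y_{p_m}+\tfrac14E(\rho)+2v-u-12|\rho|+10. \tag{4.13}$$

Inside $\rho$, the index $p_m$ occurs only in the $N$ loops $L_m$. Consider the loop after a child $\sigma$, and let $H_\sigma$ be its first stepsize.

If $m\ge2$, the first row of the table for $\sigma$ gives

$$E_m(s'_\sigma)=\tfrac14E_{m-1}(s'_\sigma)+9H_\sigma+v(\sigma)-2 .$$

The two steps $p_m$ have total size $\frac16(9H_\sigma+v(\sigma))+3$. So this loop contributes $4E_m(s'_\sigma)-E_{m-1}(s'_\sigma)+80$ to $24Y_{p_m}$.

If $m=1$, then $w(s'_\sigma)|_{I_1}=(1,0,3H_\sigma-1)$, and the contribution is $24H_\sigma=\frac83E_1(s'_\sigma)-16$.

By (4.5), $E_m(s'_\sigma)=E(\rho)+X_m(s'_\sigma-s_\rho)$ and, for $m\ge2$, $E_{m-1}(s'_\sigma)=E(\sigma)+X_{m-1}|\sigma|$. Since the children are equally spaced,

$$\sum_\sigma(s'_\sigma-s_\rho)=\tfrac12N|\rho|+O(N^m).$$

Substitution in (4.13) gives (4.10), and all terms collected in $\varepsilon_3$ are fixed. □

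### 4.4 Solving the equations

We now regard (4.9) and (4.10) as an infinite linear system for unknown numbers $E(\rho),u(\rho),v(\rho)$. Put $K_d=K$ and $K_m=K_{m+1}/\gamma_m$.

**Lemma 3** *The system has a solution such that $E(\mathrm{root})=KN_0^d$, $u=1$ for the first run of each level, and*

$$E(\rho)=K_mN^m+O(N^m),\qquad N^m\le v(\rho)=O(N^m),\qquad 0<u(\rho)=O(N^m) \tag{4.14}$$

*for all runs of level $m$, $1\le m<d$.* ◇

*Proof.* For $d=1$ there are no equations. Let $d\ge2$. We first neglect $G$. Starting with $\bar E(\text{root})=KN_0^d$, define from the top level downwards

$$\bar F(\rho)=\bar E(\pi)+X_{m+1}(s_\rho-s_\pi),\qquad \bar E(\rho)=\frac{\bar F(\rho)}{\gamma_mN}-\tfrac12X_m|\rho| .$$

We claim that

$$\bar E(\rho)=K_mN^m+O(N^m),\qquad \bar E(\rho^+)\le\bar E(\rho)+O(N^{m-1}), \tag{4.15}$$

and use downward induction.

We have $\bar F(\rho)=K_{m+1}N^{m+1}+O(N^{m+1})$. For $m=d-1$ this follows from (4.7), and otherwise from the induction hypothesis. This proves the first claim. It also shows $\bar F>0$ for large $K$.

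Next, $\bar F(\rho^+)\le\bar F(\rho)+O(N^m)$. Indeed, if both runs have the same parent, the difference is $X_{m+1}(|\rho|+6)$. Otherwise,

$$\bar F(\rho^+)=\bar E(\pi^+)+X_{m+1}\le\bar E(\pi)+O(N^m)\le\bar F(\rho)+O(N^m).$$

Neither the parameter nor the length decreases from $\rho$ to $\rho^+$. So the second claim follows.

Let $\mathcal B$ be the set of all families $E$ with $E(\text{root})=KN_0^d$ and

$$|E(\rho)-\bar E(\rho)|\le N^{m-1/2}\qquad\text{for all runs of the levels }m=1,\dots,d-1.$$

In the product topology, $\mathcal B$ is compact and convex. Given $E\in\mathcal B$, define $v$ and then $u$ by (4.9), with $u=1$ for the first runs. By (4.15),

$$16v(\rho)\ge X_m|\rho|-O(N^{m-1/2})\ge24N^m-O(N^{m-1/2}),\qquad v(\rho)=O(N^m).$$

Thus (4.14) holds for every $E\in\mathcal B$. In particular, $G(\rho)=O(KN^m)$.

Let $\Phi(E)(\rho)$ be the right-hand side of (4.10), and keep the value at the root unchanged. If $\pi$ is not the root, it has the same parameter as $\rho$. So in every case $|E(\pi)-\bar E(\pi)|\le N^{m+1/2}$, and

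$$|\Phi(E)(\rho)-\bar E(\rho)|\le\frac{N^{m+1/2}+|G(\rho)|}{\gamma_mN}\le\tfrac38N^{m-1/2}+O(KN^{m-1})\le N^{m-1/2}$$

for large $N_0$. Hence $\Phi$ maps $\mathcal B$ into itself. It is continuous, because each of its components is an affine function of finitely many components of $E$.

By Tychonoff's theorem [11], a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. A fixed point of $\Phi$ is the required solution. □

### 4.5 Proof of Theorem 2

**The initial vector.**
Take the solution from Lemma 3. The sequence (4.6) begins with $q_d,q_{d-1},\dots,q_0$. Put $w_{q_0}(d)=0$ and, for $m=1,\dots,d$,

$$w(d-m)|_{I_m}=\big(w(d-m+1)|_{I_{m-1}}-\mathbf 1+\tau_mg^m,\ 1,\ 0\big). \tag{4.16}$$

Here $\tau_m$ is chosen such that $E_m(d-m)$ equals the value of the solution at the first run of level $m$. This is possible, since $\xi^m\cdot Q^m=0$ gives $\xi^m\cdot(g^m,0,0)=9$.

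For $m=d$, (4.16) defines $w(0)$. Because $g^m_{q_{m-1}}=1$, the formal sequence starting at $w(0)$ has $h(d-m)=\tau_m$ and takes the values (4.16).

The numbers $E,u,v$ of this formal sequence coincide with our solution. To see this, treat the runs of the levels $1,\dots,d-1$ in the order of their ends. Equation (4.10) determines $v(\rho)$ from $E(\pi)$, $E(\rho)$, $u(\rho)$ and the numbers $E(\sigma)$. Each of these either belongs to a first run, or is determined through (4.9) by a run which ends before $\rho$ does.

By (4.5), (4.7) and (4.14), we therefore have

$$E_m(s)=K_mN^m+O(N^m)\qquad\text{throughout every run of level }m\ge1. \tag{4.17}$$

For the root, $N$ means $N_j$ on the block $W_{d-1}(N_j)L_d$, and $N_0$ at step 0.

**The signs.**
We prove the following for all runs $\rho$ of level $m$, by upward induction on $m=0,\dots,d$. For the root, read $s'_\rho=\infty$.

$(*)$ *All stepsizes in $\rho$ are at least $N_0/4$, and $w_k(s)>0$ for $s_\rho\le s\le s'_\rho$ and $k\in I_m\setminus\{i(s)\}$.*

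For $m=0$, the single step has size $1+w_{p_1}=E_1/3=K_1N/3+O(N)$, and afterwards $w_{q_0}=1$. So $(*)$ holds.

Let $m\ge1$ and abbreviate $Z=K_mN^m/9$. As $K$ is large, $Z$ dominates all terms $O(N^m)$ below. At the beginning and at the end of a child $\sigma$, the vector $w|_{I_{m-1}}$ is non-negative by the induction hypothesis. Since $\xi^{m-1}$ is positive, (4.17) gives

$$w(s_\sigma)|_{I_{m-1}},\ \ w(s'_\sigma)|_{I_{m-1}}\ =\ O(KN^{m-1})=O(N^m). \tag{4.18}$$

For $m=1$, these two values are simply 0 and 1. We now go through the parts of $\rho$.

*1. The children.* Only the components $p_m,q_m$ need to be checked. During a child, $w_{q_m}$ starts at 1 and increases. The component $w_{p_m}$ changes in each step by $1-h(s)b^m_{i(s)}$, which is negative for large $N_0$. It ends at 0, so it is positive before.

*2. The loops, up to the beginning of their last step.* Let $H$ be the first stepsize of a loop $L_m$. By (4.17) and (4.18), $H=Z+O(N^m)$. For $m=1$, the first step leads to $w|_{I_1}=(H+2,1,0)$.

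For $m\ge2$, apply the table and (4.11) to the preceding child. The first five stepsizes are $Z$ or $Z/2$, up to $O(N^m)$. After each of these steps, two components of $w|_{I_m}$ have the values 0 and 1 from (2.5). Every other component equals $\beta Z+O(N^m)$ with a coefficient $\beta>0$ from a finite set depending only on $d$. For the four indices of the table, this can be read off directly. On $I_{m-2}$ it follows from (4.11), (4.2) and $P^{m-1}|_{I_{m-2}}=b^{m-1}>0$. So these components are positive.

For all $m\ge1$, the last step of the loop begins with

$$w|_{I_m}=(Zg^m+O(N^m),\ 1,\ 0).$$

*3. The last step of a loop.* If another child follows, this step has size $1+w_{q_{m-1}}=Z+O(N^m)$, and the resulting vector is covered by part 1.

Otherwise it is the last step of $\rho$, and its size is $(v(\rho)-2)/3$. By (4.14), this is at least $N_0/4$ and at most $O(N^m)$. Hence

$$w(s'_\rho)|_{I_m}=(Zg^m+O(N^m),\ v(\rho),\ 1), \tag{4.19}$$

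which is positive.

*4. The first step of $\rho$.* We claim that $w(s_\rho)|_{I_m}=(Zg^m+O(N^m),\,u,\,0)$ with $u>0$. For the first run of level $m$, this follows from (4.16)–(4.18), which give $\tau_m=Z+O(N^m)$. For every other run it follows from (4.8), (4.14) and formula (4.19) for the preceding run. So the signs are correct, and the stepsize is $Z+O(N^m)$.

This proves $(*)$. By Lemma 1 and $(*)$ for the root, modR2 with $\zeta=-w(0)$ generates our formal sequence. All its active indices are unique, including $i(0)$.

**The growth of $t$.**
We have seen that a step $q_0$ has size $O(KN)$. The steps of a run of level $m\ge1$ outside its children have size $O(KN^m)$. By induction, the stepsizes of a run of level $m<d$ add up to $O(KN^{m+1})$.

The block $W_{d-1}(N_j)L_d$ therefore increases $t$ by $O(KN_j^d)$, and it consists of at least $N_j^{d-1}$ steps. Since $N_j$ is non-decreasing, we get $t(s_{j+1})=O(KN_js_{j+1})$.

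By (4.7), $N_j\le Cs_j^{1/d}$, and consequently $s_{j+1}\le Cs_j$, where $C$ may depend on $d,K,N_0$. Thus $t(s)\le Cs^{1+1/d}$ for all $s\ge1$, after enlarging $C$. The remaining estimates follow from Theorem 1 and (2.2).

Multiplication by $3^{d-1}$ makes $A$ an integer matrix. If $n=2d+2$, add an index $j$ with $\zeta_j=-1$ and $a_{k,j}=1$ for all $k\in I_d$. Its component of $z$ decreases, so it is never active. □

## 5 The initial vector zero

The conjecture (1.2) concerns $\zeta=0$. Then $\alpha(x(s))=s/t(s)$ for modR2, and all indices are tied at step 0. We start with $i(0)=1$, as in the tests of [6].

**Theorem 3** *Let $d\ge1$, and let modR2 start with $\zeta=0$ and $i(0)=1$. There is some $c>0$, depending only on $d$, with the following properties.*

*(i) For every $n\ge2d+2$ and every integer $\bar s\ge1$, there is a nonempty open set of skew-symmetric $(n,n)$ matrices satisfying (A1) on which*

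$$\alpha(x(s))>c\,a\,\bar s^{\,-1/d}\qquad\text{for }1\le s\le\bar s .$$

*This set contains integer matrices.*

*(ii) For every $n\ge2d+4$, there is a single real $(n,n)$ matrix satisfying (A1) such that*

$$\alpha(x(s))\ge c\,a\,s^{-1/d}\qquad\text{for all }s\ge1 .$$

*In both cases, the active index is unique for all $s$ in the stated range.* ◇

*Proof.* Take the matrix on $I_d$ and the sequence constructed in section 4. Denote its vector $w(0)$ by $\omega$, and let $C_0s^{1+1/d}$ bound its sum of stepsizes. We have $\omega_{q_d}=0$, and all other components of $\omega$ are positive.

It suffices to construct the examples of orders $2d+2$ and $2d+4$. Further indices $j$ can be added one by one, with $a_{k,j}=1$ for all earlier $k$. They never become active.

(i) Following an idea of Wang [12], we add an index 1 which produces the initial vector. Put

$$a_{k,1}=\varepsilon(1-\omega_k)\quad(k\in I_d),\qquad \varepsilon=\varepsilon'\,\bar s^{\,-1/d},$$

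where $0<\varepsilon'<1/(C_0\|\omega\|_\infty)$. Then $h(0)=1/\varepsilon$ and $z(1)|_{I_d}=\mathbf 1-\omega$. From there on, modR2 follows the sequence of section 4 as long as $z_1(s)<s$. This inequality holds for $1\le s\le\bar s$, because

$$z_1(s)\le\varepsilon\|\omega\|_\infty C_0\,s^{1+1/d}<s .$$

Hence $t(s)/s\le(1/\varepsilon'+C_0)\,\bar s^{\,1/d}$ in this range. As $a$ is bounded independently of $\bar s$, the estimate follows.

The first $\bar s$ steps of (2.4) depend continuously on $A$, and the required inequalities are strict. By Lemma 1, the conclusion persists in a neighborhood of the matrix, also after adding indices. Choose a rational matrix there and clear its denominators. This does not change $\alpha(x(s))/a$.

(ii) Add indices $1,2,3$ with $a_{2,1}=a_{3,2}=a_{1,3}=1$. In this subgame alone, modR2 has $h(0)=1$ and $h(s)=3s$ for $s\ge1$. Its sum of stepsizes is $T(s)=1+\frac32s(s-1)$ for $s\ge1$, and $T(s)/s$ is strictly increasing.

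Choose an integer $l>\max\{1,\|\omega\|_\infty\}$ and a number $T^*$ with

$$\frac{T(l-1)}{l-1}<\frac{T^*}{l}<\frac{T(l)}{l}.$$

Put $a_{k,j}=(l-\omega_k)/T^*>0$ for $k\in I_d$ and $j=1,2,3$.

For $1\le s<l$ and $k\in I_d$, we have $z_k(s)\le lT(s)/T^*<s$. So the first $l-1$ steps are those of the subgame. The next step ends at $t=T^*$. At this point $z|_{I_d}=l\mathbf 1-\omega$, while the three new components are smaller than $l$.

From then on, modR2 follows the sequence of section 4, and the three new components decrease. Thus $t(s)\le T^*+C_0s^{1+1/d}$, and the estimate follows. □

**Remark 2** Put $\delta=c\,a\,\bar s^{\,-1/d}$ in (i). Then modR2 needs more than $(ca/\delta)^d$ steps before its error is at most $\delta$ for the first time. With $d=2$, this disproves (1.2) for modR2 in every dimension $n\ge6$. The bound remains false if the factor $n$ is replaced by any function of $n$. ◇

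**Open questions.**
The constant in Theorem 1 depends on the whole matrix, and we do not know whether it can be bounded in terms of $n$ and $a$. For $n=4$ and $n=5$, our results do not decide (1.2). Finally, sharpness has been proved here for modR2 only. The fixed point argument needs real stepsizes, so it does not show that the exponents of Theorem 1 are also best possible for modR1 and the R-method.
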